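# Discovering Continuous Symmetries with Near-Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry discovery aims to find, from data, the transformations that leave an unknown function unchanged. A common approach fits the function and then extracts the Lie algebra of the fit. We show that the Lie algebra can be found long before the function can be learned. For degree $q\ge3$ targets on $d$-dimensional Gaussian inputs, a polynomial-time spectral method recovers all continuous rotational symmetries from order $d^{q/2+1}\log d$ labeled examples, although prediction can require order $d^q$. We prove a lower bound that matches up to one factor $\log d$, jointly in the dimension, the accuracy and the conditioning. The exponent $q/2+1$ remains optimal for noiseless labels. For $q\ge4$ it is also the optimal exponent for general affine symmetries.

## 1 Introduction

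Building a known symmetry into a model reduces the data needed to train it [14, 19]. When the symmetry is unknown, one can try to infer it from the data, and many methods now do so for continuous groups [1, 3, 9, 11, 16, 17, 23]. Several rest on one observation: a matrix $A$ generates a symmetry of $f$ exactly when $\langle\nabla f(x),Ax\rangle$ vanishes identically, and this condition is linear in $A$.

Labeled examples do not reveal $\nabla f$, so these methods typically use the gradient of a fitted model. Justifying this through the accuracy of the fit makes discovery as expensive as learning. Yet the purpose of finding a symmetry is to make learning cheaper. This raises the question of how many examples discovery itself requires.

We answer this question for Gaussian inputs, with no prior knowledge of the type, dimension or orientation of the group.

• **Efficient discovery:** Suppose the symmetries are determined by the degree $q$ part of $f$, with normalized spectral gap $\gamma\le1$. Up to logarithms,
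$$\frac{d^{q/2+1}}{\gamma\varepsilon}+\frac{d^2}{\gamma\varepsilon^2}\tag{1.1}$$
examples suffice to find the algebra of rotational symmetries to accuracy $\varepsilon$ in polynomial time.

• **Optimality:** For $q\ge3$, every estimator needs order (1.1) examples, whatever its running time. On the hard instances with constant $\gamma$ and $\varepsilon$, the symmetry is recovered while every predictor still explains a vanishing fraction of the variance.

• **Affine symmetries:** For $q\ge4$, the optimal exponent is unchanged when translations, scalings and Lorentz boosts are allowed.

• **Learning under an unknown symmetry:** At constant gap and accuracy, not knowing a semisimple symmetry algebra costs at most $d^{q/2+O(1)}$ additional examples.

### 1.1 Related Works

Kayal [12] computes the Lie algebra of a polynomial from exact queries by solving a linear system. Cahill et al. [3] use a null space of this kind for manifolds, and count the exact tangent spaces needed for several examples. LieGG [16] applies the idea to trained networks and studies its sample complexity experimentally. Related operators appear in [9, 11, 17]. The quadratic form that we estimate is the one underlying these works. Otto et al. [17, Section 10.1] ask whether an unknown symmetry lets one learn a polynomial from less data, and give numerical evidence that it does.

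In statistics, [6, 18] test invariance under a given group, and [7] adapts to an unknown subgroup in fixed-dimensional nonparametric regression. We know of no earlier minimax rate for recovering a general symmetry algebra in high dimension, and of no guarantee for it below the $d^q$ cost of estimating $f$.

Quadratic functionals are known to be easier to estimate than the underlying function [2, 13]. Spectral methods use the same effect for tensor completion [15] and for multi-index models [8], whose symmetries are of a special type. We borrow this principle. The new difficulty is that our noise matrix has order $d^{q+2}$ entries driven by only order $d^q$ random variables. We control this dependence through the commutation relations of the Lie algebra. Our lower bound integrates out a Gaussian nuisance parameter before applying Fano's inequality, as Cai and Zhang [4] do for singular subspaces.

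## 2 Problem Statement

We observe i.i.d. copies of $(x,y)$ with $x\sim\mathcal N(0,I_d)$, and write $f(x)=\mathbb E[y\mid x]$. The degree $q\ge2$ is fixed.

**Assumption 1 (Labels).** $(\mathbb E|y|^p)^{1/p}\le2p^{q/2}$ for all $p\ge2$.

This holds for labels in $[-1,1]$. It also holds for a degree $q$ polynomial of $L^2$ norm at most one plus standard Gaussian noise. We assume it throughout.

A *generator* is a pair $\xi=(A,b)\in\mathbb R^{d\times d}\times\mathbb R^d$, with $|\xi|^2=\|A\|_F^2+|b|^2$. Given a search algebra $\mathfrak s$ of generators, $\operatorname{sym}(f)$ is the subspace of those $\xi\in\mathfrak s$ whose flow $\dot x=Ax+b$ leaves $f$ unchanged. Let $P$ be the orthogonal projector onto $\operatorname{sym}(f)$. The goal is a projector $\hat P$ with $\|\hat P-P\|\le\varepsilon$. For $\varepsilon<1$, this forces $\hat P$ to have the correct rank.

### 2.1 Search Algebras

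- **Rotations:** $\mathfrak s=\mathfrak{so}(d)$, that is, $A^T=-A$ and $b=0$. The function $f$ is arbitrary.
- **Affine maps:** $\mathfrak s$ contains all generators. Here $f$ is assumed to be a polynomial of degree at most $q$.

**Notation:** $V$ is the space of polynomials of degree at most $q$, with the Gaussian $L^2$ inner product. The element $\phi(x)\in V$ is defined by $\langle\phi(x),u\rangle=u(x)$. In coordinates it lists the orthonormal Hermite polynomials at $x$, so $\mathbb E\,\phi(x)\phi(x)^*=I$. We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_F$ for Frobenius norms. The constants $c,C$, and those hidden in $\lesssim$, depend only on $q$. We assume $d\ge C$.

## 3 Main Results

This section treats rotations. We begin with the quantity that measures how visible a symmetry is.

### 3.1 Symmetry Gap

Define the Lie derivative $\pi(\xi):V\to V$ and the map $L_u:\mathfrak s\to V$ by
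$$(\pi(\xi)u)(x)=-\langle\nabla u(x),Ax+b\rangle,\qquad L_u\xi=\pi(\xi)u .$$
Let $\theta=\mathbb E[y\phi(x)]$ be the projection of $f$ onto $V$, and set $Q=L_\theta^*L_\theta$. Rotations commute with this projection, so $\operatorname{sym}(f)\subset\ker Q$.

**Definition 3.1 (Symmetry gap).** The function $f$ has gap $\gamma>0$ if
$$\langle\xi,Q\xi\rangle\ge\frac\gamma d\operatorname{dist}\big(\xi,\operatorname{sym}(f)\big)^2\quad\text{for all }\xi\in\mathfrak s .$$

Every $f\in L^2$ has a positive gap at some degree, since the kernels of $Q$ decrease to $\operatorname{sym}(f)$ as $q$ grows. The factor $1/d$ is the natural scale, because $\operatorname{tr}Q\lesssim d$ by Lemma A.1 while $\dim\mathfrak s\asymp d^2$. In particular, $\gamma\lesssim1$ whenever $\dim\operatorname{sym}(f)\le\frac12\dim\mathfrak s$. Lemma D.1 exhibits targets with constant gap.

### 3.2 Spectral Recovery

Take two independent batches of $n$ examples. Let $\hat\theta_1,\hat\theta_2$ be the averages of $y\phi(x)$ over them, and form
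$$\hat Q=\tfrac12\big(L_{\hat\theta_1}^*L_{\hat\theta_2}+L_{\hat\theta_2}^*L_{\hat\theta_1}\big).\tag{3.1}$$
Let $\hat P$ project onto the eigenvectors of $\hat Q$ with eigenvalue at most $\gamma/(2d)$. The computation takes time $n\,d^{O(q)}$.

**Theorem 3.2.** *Let $\gamma>0$, $M=Q+(\gamma/d)I$ and $n\ge d^2\log^{2q+1}d$. Then*
$$\mathbb E\big\|M^{-1/2}(\hat Q-Q)M^{-1/2}\big\|\lesssim\frac{d^{q/2+1}\log d}{\gamma n}+\sqrt{\frac{d^2\log d}{\gamma n}} .\tag{3.2}$$
*Suppose also that $f$ has gap $\gamma$, that $\varepsilon\le1/2$, and that*
$$n\ge C\Big(\frac{d^{q/2+1}}{\gamma\varepsilon}+\frac{d^2}{\gamma\varepsilon^2}\Big)\log d .$$
*Then $\|\hat P-P\|\le\varepsilon$ with probability at least $0.9$.*

Inequality (3.2) needs no gap, so $\hat Q$ also identifies the approximate symmetries of $\theta$.

*Proof sketch.* The errors $e_j=\hat\theta_j-\theta$ may be far larger than $\theta$, but independence makes $\hat Q$ unbiased. The main fluctuation is $L_{e_1}^*L_{e_2}$. Given $e_1=w$, its matrix variance involves $\|\pi(A)L_w\|_F$. Bounding this by $\|\pi(A)\|\,\|L_w\|_F$ loses a factor $\sqrt d$. We instead move $\pi(A)$ past $L_w$ using the Lie bracket, which removes the loss. A weighted form of the same identity handles the terms that are linear in the error. Appendix B gives the full proof.

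### 3.3 Lower Bounds

Let $\mathcal F_\gamma$ be the set of $f\in V$ with $|f|\le1$, $\dim\operatorname{sym}(f)=1$ and gap $\gamma$.

**Theorem 3.3.** *Let $q\ge3$ and $0<\gamma,\varepsilon\le c$. Consider an estimator that uses $n$ examples and achieves $\|\hat P-P\|\le\varepsilon$ with probability at least $1/2$ for every $f\in\mathcal F_\gamma$.*

*(a) If $y=f(x)+\mathcal N(0,1)$, then $n\gtrsim d^{q/2+1}/(\gamma\varepsilon)+d^2/(\gamma\varepsilon^2)$.*

*(b) If $y=f(x)$ exactly, then $n\gtrsim d^{q/2+1}$.*

*(c) There is a random $f$, lying in $\mathcal F_\gamma$ with probability $1-o(1)$, for which every predictor $\hat f$ built from $n$ noiseless examples obeys*
$$\mathbb E|\hat f-f|^2\ge(1-Cn/d^q)\,\mathbb E|f|^2 .$$

Theorem 3.2 and part (a) differ by a single factor $\log d$. Part (c) separates discovery from learning. For example, at degree six with constant $\gamma$ and $\varepsilon$, discovery takes about $d^4$ examples and prediction takes $d^6$.

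## 4 Application to Affine Symmetries

Non-compact groups do not preserve the Gaussian measure, and their Lie derivatives mix Hermite degrees. The estimator (3.1) nevertheless applies without change.

**Theorem 4.1.** *Let $\mathfrak s$ be the affine algebra and $q\ge4$. Suppose $f\in V$ has gap $\gamma\le1$, $\varepsilon\le1/2$, and*
$$n\ge C\Big(\frac{d^{q/2+1}}{\gamma\varepsilon}+\frac{d^3}{\gamma\varepsilon^2}\Big)\log d .$$
*Then $\|\hat P-P\|\le\varepsilon$ with probability at least $0.9$. Theorem 3.3 also holds for this search algebra.*

The bounds match up to $\log d$ when $\varepsilon\gtrsim d^{2-q/2}$, which includes constant accuracy. The upper bound is proved in Appendix C and the lower bound in Appendix D.

## 5 Learning under an Unknown Symmetry

We return to rotations and address the question from [17]. Define $\mathcal Ku=L_uP$, with the Frobenius norm on the range. The kernel of $\mathcal K$ consists of the polynomials that are invariant under $\operatorname{sym}(f)$. Its dimension $N_f$ is the number of parameters one would fit if the symmetry were known.

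Let $\beta\le1$ be a known lower bound on the nonzero eigenvalues of $\mathcal K^*\mathcal K$. Put $\hat{\mathcal K}u=L_u\hat P$, and let $\hat\Pi$ project onto its right singular vectors with singular value at most $\sqrt\beta/2$. With a third batch of $n$ examples, output $\hat f=\hat\Pi\hat\theta_3$.

**Corollary 5.1.** *Suppose $f$ has gap $\gamma\le1$, $0<\alpha\le1$, and*
$$n\ge C\Big(\frac{N_f}{\alpha^2}+\frac{d^{(q+3)/2}\log d}{\gamma\alpha\sqrt\beta}+\frac{d^3\log d}{\gamma\alpha^2\beta}\Big).$$
*Then $|\hat f-\theta|\lesssim\alpha$ with probability at least $0.8$. If $\operatorname{sym}(f)$ is semisimple, one may take $\beta=d^{-3}$.*

For semisimple algebras, $q\ge6$ and constant $\alpha,\gamma$, the sample size is $O(N_f+d^{q/2+3}\log d)$.

*Proof.* Apply Theorem 3.2 with $\varepsilon=c\alpha\sqrt{\beta/d}$. On its success event, Lemma A.1 gives $\|\hat{\mathcal K}-\mathcal K\|\le\alpha\sqrt\beta/4$. By Weyl's inequality, $\hat\Pi$ has rank $N_f$. Since $\mathcal K\theta=0$,
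$$|(I-\hat\Pi)\theta|\le2\|\hat{\mathcal K}\theta\|_F/\sqrt\beta\le\alpha|\theta|/2\lesssim\alpha .$$
Given $\hat\Pi$, inequality (B.2) yields $\mathbb E|\hat\Pi(\hat\theta_3-\theta)|^2\lesssim N_f/n$. Markov's inequality proves the first claim.

The operator $\mathcal K^*\mathcal K$ is the Casimir operator of $\operatorname{sym}(f)$, so it is scalar on each irreducible component of $V\otimes\mathbb C$. If the algebra is semisimple, some simple ideal acts faithfully on any given nontrivial component. This ideal is compact, so it contains a copy of $\mathfrak{su}(2)$. Let $A$ be the standard diagonal generator of that copy.

In a representation of dimension $k$, the eigenvalues of $A$ lie in $\mathrm i\mathbb Z$ and have modulus below $k$. Hence $\|A\|_F^2\le d^3$, and $\pi(A)$ has an eigenvalue of modulus at least one on the component. Including $A/\|A\|_F$ in an orthonormal basis of $\operatorname{sym}(f)$ shows that the scalar is at least $d^{-3}$. ∎

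## 6 Conclusions

We determined the sample complexity of discovering continuous rotational symmetries up to one logarithm. It is about $d$ times the square root of the cost of learning, and a spectral method attains it.

Our results assume Gaussian inputs and a fixed degree. For affine symmetries, degree three and the high-accuracy regime remain open. We do not claim that the exponents in Corollary 5.1 are optimal.

## A Lie derivatives of Hermite polynomials

We use the following standard facts [10].

- The Gaussian adjoint of $\partial_i$ is $\partial_i^*=x_i-\partial_i$.
- On the space $H_k$ of Hermite polynomials of degree $k$, we have $\sum_i\partial_i^*\partial_i=k$ and $\sum_i\partial_i\partial_i^*=k+d$.
- $H_k$ is isometric to the $k$th symmetric power of $\mathbb R^d$. Under this isometry, $\partial_i^*$ and $\partial_i$ are the creation and annihilation operators.
- Hypercontractivity: $\|u\|_{L^p}\le p^{q/2}|u|$ for $u\in V$ and $p\ge2$.

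For $\xi=(A,b)$, split $\pi(\xi)=\rho(A)+\nu(\xi)$, where
$$\rho(A)=-\sum_{i,j}A_{ij}\partial_j^*\partial_i,\qquad\nu(\xi)=-\sum_{i,j}A_{ij}\partial_i\partial_j-\sum_ib_i\partial_i .$$
Split $L_u=L_u^\rho+L_u^\nu$ accordingly. The operator $\rho(A)$ preserves Hermite degree, and $\nu(\xi)$ lowers it. For rotations, $\nu=0$. Define $\operatorname{ad}_A$ on $\mathfrak s$ by $(A',b')\mapsto([A,A'],0)$. Sums over $E$ run over an orthonormal basis of $\mathfrak s$.

**Lemma A.1.** *For either search algebra, and for $(A,0)\in\mathfrak s$, we have $\rho(A)^*=\rho(A^T)$ and*
$$\|\rho(A)\|\lesssim\|A\|_F,\qquad\|\rho(A)\|_F^2\lesssim d^{q-1}\|A\|_F^2,\qquad\|L_u^\rho\|_F^2\lesssim d|u|^2 .$$
*Moreover,*
$$\rho(A)L_u^\rho=L_u^\rho\operatorname{ad}_A+L^\rho_{\rho(A)u},\qquad\|\operatorname{ad}_A\|_F\le2\sqrt d\,\|A\|_F,\tag{A.1}$$
*and consequently*
$$\|\rho(A)L_u^\rho\|_F^2\lesssim d\,\|L_u^\rho\|^2\|A\|_F^2 .\tag{A.2}$$

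*Proof.* The adjoint formula is immediate. On $H_k$, the operator $\rho(A)$ is the restriction to symmetric tensors of the sum of $k$ terms $I\otimes\dots\otimes(-A^T)\otimes\dots\otimes I$. This gives the first two bounds and the relation $[\rho(A),\rho(A')]=\rho([A,A'])$. The third bound follows from $\sum_{i,j}|\partial_j^*\partial_iu|^2\le q(q+d)|u|^2$.

Applying the bracket relation to $u$ gives the identity in (A.1). Left and right multiplication by $A$ each have Frobenius norm $\sqrt d\,\|A\|_F$ on $\mathbb R^{d\times d}$, which bounds $\operatorname{ad}_A$. Finally,
$$\|L_u^\rho\operatorname{ad}_A\|_F\le\|L_u^\rho\|\,\|\operatorname{ad}_A\|_F,\qquad\|L^\rho_{\rho(A)u}\|_F\lesssim\sqrt d\,|\rho(A)u|\le\sqrt d\,\|L_u^\rho\|\,\|A\|_F .$$
Together these prove (A.2). ∎

## B Proof of main theorem

### B.1 Matrix concentration

This subsection applies to both search algebras. Let $T$ map $V$ linearly to operators $\mathfrak s\to V$ or $\mathfrak s\to\mathfrak s$. For an orthonormal basis $(u_k)$ of $V$, set
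$$v(T)=\max\Big\{\Big\|\sum_kT(u_k)^*T(u_k)\Big\|,\ \Big\|\sum_kT(u_k)T(u_k)^*\Big\|\Big\}.$$
If $T(u)=B^*L_u$ for a fixed operator $B$ with range in $V$, Parseval's identity gives
$$\sum_k|T(u_k)\xi|^2=\|\pi(\xi)^*B\|_F^2,\qquad\sum_k|T(u_k)^*w|^2=\sum_E|\pi(E)^*Bw|^2 .\tag{B.1}$$

Call a random vector $e\in V$ *$\tau$-regular* if $\mathbb E\|T(e)\|^2\le\tau v(T)$ for every such $T$, and $\mathbb E|\Gamma e|^2\le\tau\operatorname{rank}\Gamma$ for every orthogonal projector $\Gamma$.

**Lemma B.1.** *If $n\ge d^2\log^{2q+1}d$, then $e=\hat\theta_1-\theta$ is $(C\log d/n)$-regular. A standard Gaussian vector in any subspace of $V$ is $(C\log d)$-regular.*

*Proof.* Let $z=y\phi(x)-\theta$. Cauchy–Schwarz, Assumption 1 and hypercontractivity give $\|\langle z,u\rangle\|_{L^p}\lesssim p^q|u|$. By Minkowski's inequality in $L^{p/2}$, every linear map $F$ from $V$ to a Euclidean space satisfies
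$$\big\|\,|Fz|\,\big\|_{L^p}\lesssim p^q\|F\|_F\qquad(p\ge2).\tag{B.2}$$
Taking $p=2$ proves the projector bound.

We now use [21, Theorem I]. If $Z=\sum_iS_i$ is a sum of independent centered $d_1\times d_2$ matrices and $\ell=\log(d_1+d_2)$, it states that
$$\mathbb E\|Z\|^2\lesssim\ell\max\{\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\}+\ell^2\,\mathbb E\max_i\|S_i\|^2 .$$
Take $S_i=T(z_i)/n$, so that $\ell\lesssim\log d$. By (B.2) with $p=2$, both variances are $\lesssim v(T)/n$.

Since $\dim\mathfrak s\le2d^2$, we have $\sum_k\|T(u_k)\|_F^2\le2d^2v(T)$. Thus (B.2) with $p=2+\log n$ gives
$$\mathbb E\max_i\|S_i\|^2\lesssim d^2v(T)\,\frac{\log^{2q}n}{n^2}.$$
The condition on $n$ implies $n/\log^{2q}n\gtrsim d^2\log d$, and the claim follows.

In the Gaussian case, $T(e)$ is a matrix Gaussian series with variance parameter at most $v(T)$. Its norm exceeds $t$ with probability at most $(d_1+d_2)\exp(-t^2/(2v(T)))$ [20, Theorem 4.1.1]. Integrating gives the bound. ∎

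### B.2 The two error terms

In this subsection $\mathfrak s=\mathfrak{so}(d)$. Then $\pi=\rho$, and both $\pi(A)$ and $\operatorname{ad}_A$ are skew-adjoint. In particular,
$$\sum_E|\pi(E)^*u|^2=\|L_u\|_F^2\lesssim d|u|^2.\tag{B.3}$$

**Lemma B.2.** *Independent $\tau$-regular vectors $e,e'$ satisfy $\mathbb E\|L_e^*L_{e'}\|^2\lesssim\tau^2d^q$.*

*Proof.* Take $B=I$ in (B.1). Lemma A.1 and (B.3) give $v(u\mapsto L_u)\lesssim d^{q-1}+d$. Hence $\mathbb E\|L_e\|^2\lesssim\tau d^{q-1}$.

Next, condition on $e$ and take $B=L_e$. By (A.2) and (B.3), $v(u\mapsto L_e^*L_u)\lesssim d\|L_e\|^2$. Apply the regularity of $e'$ and average over $e$. ∎

The next lemma is a weighted version of (A.2). It avoids any dependence on the largest eigenvalue of $Q$.

**Lemma B.3.** *Let $\lambda>0$, $M=Q+\lambda I$ and $B=L_\theta M^{-1/2}$. Then*
$$\|\pi(A)B\|_F^2\lesssim\frac d\lambda\langle A,MA\rangle .$$
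*Consequently, every $\tau$-regular $e$ satisfies $\mathbb E\|M^{-1/2}L_\theta^*L_eM^{-1/2}\|^2\lesssim\tau d/\lambda$.*

*Proof.* Write $L=L_\theta$ and $Z=L_{\pi(A)\theta}$. Identity (A.1) and its adjoint read
$$\pi(A)L=L\operatorname{ad}_A+Z,\qquad L^*\pi(A)=\operatorname{ad}_AL^*-Z^* .$$
Put $X=\|\pi(A)B\|_F$, $r_1=\|\operatorname{ad}_A\|_F$ and $r_2=\|Z\|_F/\sqrt\lambda$. Using the two identities in turn,
$$\begin{aligned}X^2&=\langle L^*\pi(A)LM^{-1},\operatorname{ad}_A\rangle+\langle\pi(A)B,ZM^{-1/2}\rangle\\&=\langle\operatorname{ad}_AQM^{-1},\operatorname{ad}_A\rangle-\langle Z^*LM^{-1},\operatorname{ad}_A\rangle+\langle\pi(A)B,ZM^{-1/2}\rangle\\&\le r_1^2+r_1r_2+Xr_2 .\end{aligned}$$
The last step uses $\|QM^{-1}\|\le1$ and $\|LM^{-1}\|\le\lambda^{-1/2}$. The inequality says $(X-r_1-r_2)(X+r_1)\le0$, so $X\le r_1+r_2$. By Lemma A.1, $r_1^2\lesssim d\|A\|_F^2$ and $r_2^2\lesssim d\langle A,QA\rangle/\lambda$. This proves the first claim.

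Now let $T(u)=B^*L_uM^{-1/2}$ and $\|A\|_F=1$. By (B.1) and the first claim applied to $M^{-1/2}A$, we have $\sum_k|T(u_k)A|^2\lesssim d/\lambda$. By (B.1), (B.3) and $\|B\|\le1$, we also have $\sum_k|T(u_k)^*A|^2\lesssim d/\lambda$. Thus $v(T)\lesssim d/\lambda$. ∎

### B.3 Proof of Theorem 3.2

Let $\lambda=\gamma/d$. The difference $\hat Q-Q$ is the symmetric part of
$$L_\theta^*L_{e_2}+L_{e_1}^*L_\theta+L_{e_1}^*L_{e_2}.$$
Set $\Delta=M^{-1/2}(\hat Q-Q)M^{-1/2}$ and $\tau=C\log d/n$. Lemmas B.1–B.3 give
$$\mathbb E\|\Delta\|\lesssim\sqrt{\tau d/\lambda}+\tau d^{q/2}/\lambda,$$
which is (3.2). Under the stated sample size, Markov's inequality gives $\|\Delta\|\le\delta:=\varepsilon/4\le1/8$ with probability at least $0.9$.

On this event, $(1-\delta)M\preceq\hat Q+\lambda I\preceq(1+\delta)M$. The nonzero eigenvalues of $Q$ are at least $\lambda$. Hence $\hat Q$ has $\operatorname{rank}P$ eigenvalues in $[-\delta\lambda,\delta\lambda]$, and its other eigenvalues are at least $3\lambda/4$. So $\hat P$ and $P$ have equal rank.

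Let the columns of $U$ be orthonormal eigenvectors of $\hat Q$ spanning the range of $\hat P$. Then $\|\hat QU\|\le\delta\lambda$ and $\|M^{1/2}U\|^2\le\lambda(1+\delta)/(1-\delta)\le2\lambda$. On the range of $I-P$, the eigenvalues of $M^{-1/2}Q$ are at least $\sqrt{\lambda/2}$. Therefore
$$\sqrt{\lambda/2}\,\|(I-P)U\|\le\|M^{-1/2}QU\|=\|M^{-1/2}\hat QU-\Delta M^{1/2}U\|\le(1+\sqrt2)\,\delta\sqrt\lambda .$$
Since the ranks agree, $\|\hat P-P\|=\|(I-P)U\|\le4\delta=\varepsilon$. ∎

## C Upper bound for affine symmetries

Let $\mathfrak s$ be the affine algebra, let $q\ge4$, and let $\Gamma_k$ project onto polynomials of degree at most $k$. The identities for $\sum_i\partial_i^*\partial_i$ and $\sum_i\partial_i\partial_i^*$, together with Lemma A.1, give
$$\|L_u^\nu\|_F\lesssim|u|,\qquad\sum_E|\pi(E)^*u|^2\lesssim d|u|^2+d^2|\Gamma_{q-2}u|^2 .\tag{C.1}$$
The projector appears because the adjoint of $\partial_i\partial_j$ within $V$ is $\partial_j^*\partial_i^*\Gamma_{q-2}$.

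Let $\xi=(A,b)$ be a unit generator. By (C.1), $\|\nu(\xi)\|\lesssim1$, so $\|\pi(\xi)\|\lesssim1$. Also $\nu(\xi)=\Gamma_{q-1}\nu(\xi)$. Counting ranks and using Lemma A.1,
$$\|\pi(\xi)\|_F^2\lesssim d^{q-1},\qquad\|\Gamma_{q-2}\pi(\xi)\|_F^2\lesssim d^{q-2}.\tag{C.2}$$

**Lemma C.1.** *The conclusion of Lemma B.2 holds for the affine algebra.*

*Proof.* Apply (B.1) with $B=I$ and $B=\Gamma_{q-2}$, and apply its analogue for $\rho$. By (C.1), (C.2) and $d^2\le d^{q-2}$,
$$\mathbb E\|L_e\|^2+\mathbb E\|L_e^\rho\|^2\lesssim\tau d^{q-1},\qquad\mathbb E\|\Gamma_{q-2}L_e\|^2\lesssim\tau d^{q-2}.$$
Condition on $e$ and let $T(u)=L_e^*L_u$. Because $\rho$ preserves degree,
$$\pi(\xi)^*L_e=\rho(A^T)L_e^\rho+\nu(\xi)^*L^\rho_{\Gamma_{q-1}e}+\pi(\xi)^*L_e^\nu .$$
Combining (B.1), Lemma A.1 and (C.1) gives
$$v(T)\lesssim d\|L_e^\rho\|^2+d|\Gamma_{q-1}e|^2+|e|^2+d\|L_e\|^2+d^2\|\Gamma_{q-2}L_e\|^2 .$$
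Each term has expectation $\lesssim\tau d^q$. The regularity of $e'$ completes the proof. ∎

For the linear terms, let $T(u)=B^*L_uM^{-1/2}$ with $B=L_\theta M^{-1/2}$. We have $\|B\|\le1$ and $\|B\|_F^2\le2d^2$. Then (B.1), (C.1) and $\|\pi(\xi)\|\lesssim1$ give $v(T)\lesssim d^2/\lambda$. The sample size in Theorem 4.1 meets the condition of Lemma B.1, so
$$\mathbb E\|\Delta\|\lesssim\sqrt{\tau d^2/\lambda}+\tau d^{q/2}/\lambda .$$
The rest of Section B.3 applies unchanged and proves the upper bound in Theorem 4.1. ∎

## D Proof of the lower bounds

We treat rotations with $q\ge3$ and affine maps with $q\ge4$ together.

### D.1 A random invariant polynomial

Let $m=\lfloor d/4\rfloor$ and $r=d-2m$. Let $J$ act as $\left(\begin{smallmatrix}0&-I_m\\I_m&0\end{smallmatrix}\right)$ on the first $2m$ coordinates and as zero on the others. Put $W=\{u\in H_q:\pi(J)u=0\}$, with projector $\Pi$ and dimension $N$. Let $g$ be a standard Gaussian vector in $W$.

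**Lemma D.1.** *We have $N\asymp d^q$. If $\gamma\le c$ and $s^2=C\gamma$, then $f=sg/\sqrt N$ lies in $\mathcal F_\gamma$ and has $\operatorname{sym}(f)=\mathbb RJ$ with probability $1-o(1)$.*

*Proof.* We first show that every generator $\xi=(A,b)$ satisfies
$$\mathbb E|L_g\xi|^2=\|\pi(\xi)\Pi\|_F^2\gtrsim d^{q-1}\operatorname{dist}(\xi,\mathbb RJ)^2.\tag{D.1}$$

Choose an orthonormal basis of $\mathbb C^d$ consisting of vectors $v_1,\dots,v_m$ with $Jv_j=\mathrm iv_j$, their conjugates, and the last $r$ coordinate vectors $k_1,\dots,k_r$. Write $k_S=\prod_{l\in S}k_l$. In the symmetric power, consider the monomials
$$v_i\bar v_jk_S\ \ (|S|=q-2)\qquad\text{and}\qquad k_S\ \ (|S|=q).$$
They are squarefree, hence orthonormal, and they lie in $W\otimes\mathbb C$. This gives $N\asymp d^q$. It also shows that $\|\pi(\xi)\Pi\|_F^2\ge\sum_w|\pi(\xi)w|^2$, where $w$ runs over these monomials.

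The operator $\rho(A)$ is the derivation extending $\tilde A=-A^T$. We collect three mutually orthogonal parts of $\pi(\xi)w$.

*Off-diagonal part.* Replacing a factor $v$ of $w$ by a basis vector $v'$ not in $w$ has coefficient $\tilde A_{v'v}$. Different replacements give different monomials. For each pair $v\ne v'$, there are $\gtrsim d^{q-1}$ monomials containing $v$ and not $v'$, because $q\ge3$. The total contribution is $\gtrsim d^{q-1}\sum_{v\ne v'}|\tilde A_{v'v}|^2$.

*Translation part.* Deleting a factor $v$ has coefficient $-b^Tv$. The same count gives a contribution $\gtrsim d^{q-1}|b|^2$.

*Diagonal part.* Let $\zeta_i$, $\bar\zeta_i$ and $\mu_l\in\mathbb R$ be the diagonal entries of $\tilde A$ at $v_i$, $\bar v_i$ and $k_l$. Write $\mu_S=\sum_{l\in S}\mu_l$. The second family of monomials contributes
$$\sum_{|S|=q}\mu_S^2\ge\tbinom{r-2}{q-1}|\mu|^2\gtrsim d^{q-1}|\mu|^2 .$$
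Let $t$ be the average of $\operatorname{Im}\zeta_j$. Separating real and imaginary parts gives $\sum_{i,j}|\zeta_i+\bar\zeta_j|^2\ge2m\sum_j|\zeta_j-\mathrm it|^2$. So the first family contributes
$$\sum_{i,j,S}|\zeta_i+\bar\zeta_j+\mu_S|^2\ge cd^{q-1}\sum_j|\zeta_j-\mathrm it|^2-Cd^{q-1}|\mu|^2 .$$
A small multiple of this bound, added to the previous one, is $\gtrsim d^{q-1}(\sum_j|\zeta_j-\mathrm it|^2+|\mu|^2)$.

The three parts sum to $\gtrsim d^{q-1}(\|A-tJ\|_F^2+|b|^2)$, which proves (D.1).

Next, let $g'$ be an independent copy of $g$, and put $g_\pm=(g\pm g')/\sqrt2$. These are again independent copies of $g$, and
$$L_g^*L_g-L_{g'}^*L_{g'}=L_{g_+}^*L_{g_-}+L_{g_-}^*L_{g_+}.$$
Jensen's inequality and Lemmas B.1, B.2 and C.1 give
$$\mathbb E\|L_g^*L_g-\mathbb EL_g^*L_g\|\lesssim d^{q/2}\log d=o(d^{q-1}).$$
Since $L_gJ=0$, with probability $1-o(1)$ we have $|L_f\xi|^2\ge c(s^2/d)\operatorname{dist}(\xi,\mathbb RJ)^2$ for all $\xi\in\mathfrak s$. This gives gap $\gamma$. Finally, $s\le1/2$ for small $\gamma$, so $|f|\le1$ with probability $1-o(1)$. ∎

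### D.2 Many separated generators

Consider skew-symmetric $m\times m$ matrices with off-diagonal entries $\pm1$, and let $p=\binom m2$. At least half of them have operator norm at most $C\sqrt m$, by [22, Theorem 4.4.5] applied to the upper triangle. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of them. Greedy selection therefore gives $e^{cd^2}$ matrices $S_\sigma$ with
$$\|S_\sigma\|\le C\sqrt m,\qquad\|S_\sigma-S_{\sigma'}\|_F^2\ge m(m-1)\quad(\sigma\ne\sigma').$$

Set $A_\sigma=5\varepsilon m^{-1/2}\operatorname{diag}(S_\sigma,-S_\sigma,0)$. For $\varepsilon\le c$ we have $\|A_\sigma\|\le0.1$. Since $A_\sigma$ anticommutes with $J$,
$$J_\sigma:=e^{A_\sigma}Je^{-A_\sigma}=e^{2A_\sigma}J .$$
The exponential series gives
$$\|J_\sigma-J_{\sigma'}\|_F\ge2(2-e^{0.2})\|A_\sigma-A_{\sigma'}\|_F\ge5\varepsilon\sqrt m .$$
All $J_\sigma$ have Frobenius norm $\sqrt{2m}$ and lie within $0.2\sqrt{2m}$ of $J$, so their angles are acute. The sine of each angle is thus at least $5\varepsilon/2$. This sine is the distance between the projectors onto $\mathbb RJ_\sigma$ and $\mathbb RJ_{\sigma'}$.

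Let $R_\sigma=\exp\pi(A_\sigma)$, which is the orthogonal map $u\mapsto u\circ e^{-A_\sigma}$. Put $f_\sigma=R_\sigma f$ and $\Pi_\sigma=R_\sigma\Pi R_\sigma^*$. By Lemma A.1,
$$\|\Pi_\sigma-\Pi\|_F^2\le4\|R_\sigma-I\|_F^2\le4\|\pi(A_\sigma)\|_F^2\lesssim\varepsilon^2d^q.\tag{D.2}$$

Draw $\sigma$ uniformly. Rotations preserve the gap, so Lemma D.1 gives $f_\sigma\in\mathcal F_\gamma$ and $\operatorname{sym}(f_\sigma)=\mathbb RJ_\sigma$ with probability $1-o(1)$. An estimator as in Theorem 3.3 therefore identifies $\sigma$ with probability at least $1/2-o(1)$.

Let $\mathbb P_\sigma$ be the law of the data with $g$ integrated out. Fano's inequality implies that, for every reference law $\mathbb P_0$,
$$\max_\sigma\operatorname{KL}(\mathbb P_\sigma\,\|\,\mathbb P_0)\gtrsim d^2.\tag{D.3}$$

Given the inputs, the values $f_\sigma(x_i)$ are centered Gaussian with covariance $s^2K_\sigma$, where
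$$(K_\sigma)_{ij}=\langle\phi(x_i),\Pi_\sigma\phi(x_j)\rangle/N .$$
Define $K$ in the same way from $\Pi$. We claim that $K_\sigma$ and $K$ have the same diagonal. The function $|\Pi\phi(x)|^2$ is invariant under the unitary group $U(m)$, which commutes with $J$. This group is transitive on spheres in $\mathbb R^{2m}$. Hence
$$|\Pi_\sigma\phi(x)|^2=|\Pi\phi(e^{-A_\sigma}x)|^2=|\Pi\phi(x)|^2 .$$

### D.3 Proof of Theorem 3.3

**Part (a).** Let $\mathbb P_0$ be the law of the data generated by $f$. For $\Sigma,\Sigma'\succeq I$, the symmetrized divergence between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ equals
$$\tfrac12\operatorname{tr}\big[(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\big]\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .$$
Apply this to $I+s^2K_\sigma$ and $I+s^2K$. Their diagonals agree, and the vectors $\phi(x_i)$ are independent and isotropic. By (D.2),
$$\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_0)\le\frac{s^4n^2}{2N^2}\|\Pi_\sigma-\Pi\|_F^2\lesssim\frac{\gamma^2\varepsilon^2n^2}{d^q}.$$
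Revealing $g$ can only increase the divergence, so also
$$\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_0)\le\frac n2\,\mathbb E|f_\sigma-f|^2\le\frac{ns^2}{2N}\|R_\sigma-I\|_F^2\lesssim\gamma\varepsilon^2n .$$
Comparing each bound with (D.3) proves (a).

**Part (b).** We may assume $1\le n\le N/2$. Under $\mathbb P_0$, let the inputs be Gaussian and let the labels have conditional law $\mathcal N(0,s^2\operatorname{diag}K)$.

Fix $\sigma$ and put $\psi_i=\Pi_\sigma\phi(x_i)/\sqrt N$. Let $X_i$ be the squared length of the projection of $\psi_i$ onto the span of $\psi_1,\dots,\psi_{i-1}$, and let $Y_i=|\psi_i|^2-X_i$. Then $\det K_\sigma=\prod_iY_i$. Since the diagonals agree,
$$\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_0)=\tfrac12\sum_{i=1}^n\mathbb E\log(1+X_i/Y_i).$$

Condition on the earlier inputs. Both $X_i$ and $Y_i$ are sums of squares of degree $q$ polynomials in $x_i$. Isotropy gives $\mathbb EX_i\le n/N$ and $1/2\le\mathbb EY_i\le1$. Hypercontractivity gives $\mathbb EX_i^2\lesssim(n/N)^2$ and $\mathbb EY_i^2\lesssim1$.

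The Carbery–Wright inequality [5] states that a degree $k$ Gaussian polynomial $h$ obeys $\mathbb P(|h|\le t\,\mathbb E|h|)\le Ckt^{1/k}$. Apply it to $Y_i$ and use
$$\log(1+X_i/Y_i)\le X_i+Y_i+\log_+(1/Y_i).$$
This yields $\mathbb E\log^2(1+X_i/Y_i)\lesssim1$.

Now take $q$ disjoint groups of $\lfloor r/q\rfloor$ coordinates among the last $r$. The products of one coordinate from each group are orthonormal and lie in the range of $\Pi_\sigma$. So $N|\psi_i|^2$ is at least a product of $q$ chi-squared variables with $\lfloor r/q\rfloor$ degrees of freedom. Hence $|\psi_i|^2\ge c_0$ except with probability $e^{-cd}$, for a constant $c_0>0$. It follows that
$$\mathbb P(Y_i<c_0/2)\le e^{-cd}+\mathbb P(X_i>c_0/2)\lesssim(n/N)^2 .$$
Use Cauchy–Schwarz on this event, and use $\log(1+X_i/Y_i)\le2X_i/c_0$ outside it. We obtain $\mathbb E\log(1+X_i/Y_i)\lesssim n/N$. The divergence is therefore $\lesssim n^2/d^q$, and (D.3) proves (b).

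**Part (c).** Take $f=sg/\sqrt N$. Given the inputs, the labels reveal at most $n$ linear functionals of $g$. The posterior covariance of $g$ thus has trace at least $N-n$. Every predictor satisfies
$$\mathbb E|\hat f-f|^2\ge s^2(1-n/N)=(1-n/N)\,\mathbb E|f|^2 ,$$
and $N\asymp d^q$ by Lemma D.1. ∎
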